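# Sharp Curvature Conditions for Uniqueness in Stochastic Control with Delayed Repayment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the forward anticipated backward stochastic differential equation (FABSDE) given by the maximum principle for the dynamic $dX_t=(\alpha_t-\alpha_{t-\tau})dt+\sigma dW_t$, $\sigma>0$, with running cost $\frac12\alpha^2+f(t,x)$ and no terminal cost. Fouque and Zhang proved unique solvability for convex costs. We determine exactly which bounds on the curvature of $f$ can replace convexity. The system is uniquely solvable on every horizon, for every $f$ that is Lipschitz in $x$ with $-\lambda\le f_{xx}\le\varepsilon$, if and only if $\lambda\tau^2\le1$ or $\varepsilon=0$. In all other cases, for every long enough horizon and every noise level, we construct a smooth time-dependent cost for which the system has both an optimal and a non-optimal solution. Without the repayment term, uniqueness is known for all $\lambda$ and $\varepsilon$.

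## 1 Introduction

Delay in the control enters models of systemic risk because loans must be paid back. In the inter-bank model of [3], a bank borrowing at rate $\alpha_t$ repays after a time $\tau$, so its reserve has drift $\alpha_t-\alpha_{t-\tau}$. Fouque and Zhang [7] took this dynamic as the test case for two deep learning algorithms for mean field control. One minimizes the objective directly. The other solves the FABSDE given by the maximum principle [4, 13]. Their Theorem 5.1 shows that this system has exactly one solution for linear dynamics and convex costs, so the two algorithms then aim at the same control.

Convexity and noise are two different sources of uniqueness. Without delay, nondegenerate noise is enough. By the four step scheme [12] and Delarue's theorem [6], the system $dX=-Ydt+\sigma dW$, $dY=-f_x(t,X)dt+ZdW$, $Y_T=0$, is uniquely solvable on every horizon whenever $f_x$ is bounded and Lipschitz in $x$. For fully coupled systems with delay or path dependence, the results we know use monotonicity or convexity [7, 11, 15, 16], or restrict the horizon or the Lipschitz constants [1, 11]. Costs depending on the mean easily destroy uniqueness, since the mean feels no noise. We therefore ask what happens for costs that do not depend on the law.

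In this paper we answer that question for Lipschitz costs with $-\lambda\le f_{xx}\le\varepsilon$. Uniqueness on all horizons holds in two cases. If $\lambda\tau^2\le1$, the objective is still convex, and the argument is standard. If $\varepsilon=0$, the cost is concave, and we show that noise gives uniqueness however large $\lambda$ is. Our main result is that there is no third case: for any $\lambda>\tau^{-2}$, an arbitrarily small positive curvature allows a non-optimal solution. The example needs a long horizon, and its cost depends on time and is tuned to $\sigma$. We do not claim that it is stable under perturbation, and we do not identify the threshold for a fixed horizon.

It is known that a delayed control acts in directions that the noise does not reach. Gozzi and Masiero [9, 10] address this at the level of the Hamilton–Jacobi–Bellman equation, by partial smoothing under range conditions. In our example, the feedback on an initial interval solves a Burgers equation with transverse viscosity. Collot, Ghoul and Masmoudi [5] obtained blow-up for that equation from odd solutions, which vanish on an axis, and we borrow the idea of such an axis. No symmetry provides it here. The work consists in creating it with a cost of the single variable $x$ that obeys the sharp curvature bounds. The proof for concave costs adapts a translation idea of Frankel and Pauzner [8] from games with strategic complementarities.

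Section 2 states the problem and the characterization. Section 3 designs the cost in the absence of noise. Section 4 restores the noise and produces the two solutions. Section 5 proves unique solvability in the two remaining cases.

## 2 Formulation of the Problem

Let $W$ be a real Brownian motion with augmented natural filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Controls belong to the Hilbert space $\mathbb A$ of real, progressively measurable, square integrable processes on $[0,T]$. Given $\tau,\sigma>0$, the state follows
$$dX_t=(\alpha_t-\alpha_{t-\tau})dt+\sigma dW_t,\qquad X_0=x_0,\qquad \alpha_t=0\ \text{ for }t<0,\tag{2.1}$$
and the objective is
$$J(\alpha)=\mathbb E\int_0^T\Big(\tfrac12\alpha_t^2+f(t,X_t)\Big)dt .$$
For constants $\lambda,\varepsilon\in[0,\infty)$ we assume:

- **(H2.1)** $f$ is Borel and $C^2$ in $x$, and $f(\cdot,0)$ and $f_x$ are bounded.
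- **(H2.2)** $-\lambda\le f_{xx}\le\varepsilon$.

The FABSDE of [7] consists of (2.1) together with
$$dY_t=-f_x(t,X_t)dt+Z_tdW_t,\qquad Y_t=0\ \text{ for }t\ge T,\qquad \alpha_t=-Y_t+\mathbb E_t[Y_{t+\tau}].\tag{2.2}$$
Solutions are adapted and square integrable.

**Theorem 2.1.** *Fix $\tau,\sigma>0$ and $x_0\in\mathbb R$. The system (2.1)–(2.2) is uniquely solvable for every $T$ and every $f$ satisfying (H2.1)–(H2.2) if and only if*
$$\lambda\tau^2\le1\qquad\text{or}\qquad\varepsilon=0 .$$

Necessity is Theorem 4.1 and sufficiency is Theorem 5.1.

In the proofs we take $x_0=0$ and $\tau=1$. This is a translation followed by the time change $t=\tau s$, which replaces $(\alpha,f,\sigma,J)$ by $(\tau\alpha,\tau^2f,\sqrt\tau\sigma,\tau J)$. Define
$$(A\alpha)_t=\int_{(t-1)^+}^t\alpha_r\,dr,\qquad (A^*g)_t=\int_t^{(t+1)\wedge T}g_r\,dr ,$$
and put $A_s\alpha=A(\mathbf 1_{[s,T]}\alpha)$. Then $X=\sigma W+A\alpha$ and $Y_t=\mathbb E_t\int_t^Tf_x(r,X_r)dr$. By martingale representation, solutions of the FABSDE correspond one to one to solutions of
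$$\alpha_t+\mathbb E_t\big[(A^*f_x(\cdot,X))_t\big]=0 .\tag{2.3}$$
The left side is the gradient of $J$ in $\mathbb A$. Solutions are therefore exactly the critical points of $J$.

Unmarked norms and inner products are those of $L^2(dt)$. Bounded functions also denote multiplication operators.

## 3 Designing the Cost Using the Problem with No Noise

All costs in Sections 3 and 4 vanish for $t\in[1,\frac32]$. Loans taken before time $\frac12$ then affect later costs only through their total. More precisely, let $u=\mathbf 1_{[0,1]}$, $s\le\frac12$, $y=\sigma W_s$ and $z=\int_0^s\alpha$. For $t\ge s$ outside $[1,\frac32]$,
$$X_t=y+zu(t)+\sigma(W_t-W_s)+(A_s\alpha)_t .\tag{3.1}$$

A bounded function $H(t)$ is *coercive from $s$* if the form $\|\beta\|^2+\int H(A_s\beta)^2$ is positive definite on $L^2(s,T)$. Since $A_s$ is compact, the form is then at least $c\|\beta\|^2$ for some $c>0$. A cost is coercive from $s$ if $f_{xx}(t,x)\ge H(t)$ for such an $H$.

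A cost is *regular* if $f_x$ extends to some $[0,T]\times\{|\mathrm{Im}\,x|<r\}$ as a function that is holomorphic in $x$, smooth in $t$, and bounded together with each $t$-derivative. Let
$$D_r=\{(y,z)\in\mathbb C^2:|\mathrm{Im}\,y|+|\mathrm{Im}\,z|<r\}.$$

**Lemma 3.1.** *Let $f$ be regular and coercive from $s\le\frac12$, and let $0\le\sigma\le1$. For $(y,z)\in\mathbb R^2$, equation (2.3) on $[s,T]$, with $X$ defined by (3.1), has a unique solution $\beta^{y,z}$. It minimizes the cost on $[s,T]$, is smooth in $(y,z)$, and depends only on the increments of $W$ after $s$. The function*
$$P_s^\sigma(y,z)=\mathbb E\int_s^1f_x(t,X_t)\,dt$$
*has a bounded holomorphic extension to some $D_r$, with $r$ and the bound independent of $\sigma$. Moreover $|P_s^\sigma-P_s^0|\le C\sigma$ on $\mathbb R^2$.*

*Proof.* The cost on $[s,T]$ is strongly convex in the control. Its minimizer among controls adapted to the increments after $s$ solves (2.3), by independence, and is therefore the unique critical point. The minimizer for $\sigma=0$ solves (2.3) up to an error of norm $C\sigma$. By strong convexity the two minimizers differ by at most $C\sigma$ in $\mathbb A$, which gives the last claim.

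Put $H_t=f_{xx}(t,X_t)$. The linearization $(\mathcal Lb)_t=b_t+\mathbb E_t[(A^*HA_sb)_t]$ is invertible on square integrable processes. We bound its inverse on bounded processes. Suppose that $|\mathcal Lb|\le1$. Multiply $\mathcal Lb$ by $b$, integrate over $[t,T]$ and apply $\mathbb E_t$. Coercivity gives
$$\Big(\mathbb E_t\int_t^Tb^2\Big)^{1/2}\le C\Big(1+\int_s^t|b|\Big).$$
Inserting this in $(\mathcal Lb)_t$ gives $|b_t|\le C(1+\int_s^t|b|)$. By Gronwall's inequality $|b|\le C$, uniformly in $(y,z,\sigma)$.

Now consider
$$(b,y',z')\mapsto b+\mathbb E_\cdot A^*\big[f_x(\cdot,X+y'+z'u+A_sb)-f_x(\cdot,X)\big],$$
where $b$ is a bounded complex adapted process and $(y',z')\in\mathbb C^2$. This map is holomorphic and uniformly bounded on a ball of fixed radius. Its $b$-derivative at the origin is $\mathcal L$. The implicit function theorem gives a bounded holomorphic zero $b(y',z')$ on a ball whose radius is independent of $(y,z,\sigma)$. At real points it equals $\beta^{y+y',z+z'}-\beta^{y,z}$. The resulting local extensions of $P_s^\sigma$ agree at real points, hence on overlaps. ∎

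For the rest of this section $\sigma=0$. On $[\frac12,T]$ let $Q=A_{1/2}A_{1/2}^*$. Its kernel $q(t,r)$ is the length of $(t-1,t)\cap(r-1,r)\cap(\frac12,\infty)$. It is Lipschitz, lies in $[0,1]$, does not depend on $T$, and equals $(1-|t-r|)^+$ when $t\vee r\ge\frac32$.

For $H$ coercive from $\frac12$, set
$$R[H]=(I+QH)^{-1},\qquad K[H]=R[H]Q,\qquad B[H]v=\langle u,HR[H]v\rangle .$$
We have $K[H]=A_{1/2}(I+A_{1/2}^*HA_{1/2})^{-1}A_{1/2}^*$ and $R[H]=I-K[H]H$. Hence $K[H]$ has a bounded symmetric kernel. On any bounded set of functions $H$ lying above one coercive function, $R[H]$ is uniformly bounded on $L^\infty$ and Lipschitz in $H$. Solving the first order condition shows that
$$B[H]u=\min_\beta\Big\{\|\beta\|^2+\int_{1/2}^TH(u+A_{1/2}\beta)^2\Big\}.\tag{3.2}$$

Write $P=P^0_{1/2}$. The optimal state solves $X=y+zu-Qf_x(\cdot,X)$. With $H=f_{xx}(\cdot,X)$, differentiation gives
$$\partial_yX=R[H]1,\quad \partial_zX=R[H]u,\quad P_y=B[H]1,\quad P_z=B[H]u.\tag{3.3}$$
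We seek a cost for which $P$ reacts strongly to the past borrowing $z$ and hardly at all to the past noise $y$.

### 3.1 Choosing the Curvature Using Positive Kernels

The curvature has four pieces, which in order of time are $-\ell$, $-m$, $k$ and $-n$. The long piece $-n$ magnifies the effect of $y$. The small convex piece $k$ passes this effect to $-m$ with the opposite sign, so that it nearly cancels on the support of $\ell$.

**Lemma 3.2.** *Let $\lambda>1$ and $0<\delta\le\frac18$. There are a horizon $T$, a compact interval $S\subset(\frac12,1)$, and smooth nonnegative functions $\ell,m,k,n$ with disjoint supports in $[0,T)$, with the following properties. The function $\ell$ is supported in $S$, the other three vanish on $[0,\frac32]$, and $\ell,n\le1$, $m\le\lambda$, $k\le\delta$. Moreover:*

*(a) $-\ell-m-n$ is coercive from $\frac12$, $B[-\ell-m-n]u=-4$, and $B[-\ell-m-n+k]u<-3$;*

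*(b) $R[-m-n+\tilde k]1\ge\delta/40$ on $S$ whenever $0\le\tilde k\le k$;*

*(c) $|B[-\tilde\ell-m-n+k]1|\le\delta$ whenever $0\le\tilde\ell\le\ell$.*

*Proof.* Coercivity is from $\frac12$ throughout. If $H$ is coercive and $g\ge0$, then $H-g$ is coercive exactly when $\|\sqrt gK[H]\sqrt g\|<1$. In that case $R[H-g]=\sum_{j\ge0}(K[H]g)^jR[H]$. Taking $H=0$ shows that $R[-g]$ preserves positivity.

If $H$ vanishes on $[\frac12,\frac32]$, then $R[H]u=u$. If also $g$ is supported in $S$, then
$$B[H-g]v=-\sum_{j\ge0}\big\langle g,(K[H]g)^jR[H]v\big\rangle .\tag{3.4}$$
Only the values of $K[H]$ on $S\times S$ and of $R[H]v$ on $S$ enter this formula.

*Step 1: the function $m$.* Take a smooth function with values in $[0,\lambda]$ that is positive exactly on $(\frac32,L)$ and equals $\lambda$ on $[2,L-1]$. Call it $m_*$. The Rayleigh quotient of $\sqrt{m_*}Q\sqrt{m_*}$ at $\mathbf 1_{[2,L-1]}$ is $\lambda\big(1-\frac1{3(L-3)}\big)$. Fix $L\ge4$ so that this exceeds $1$, and scale $m_*$ down until the top eigenvalue is $1$. Steps 1 and 2 do not depend on $T>L+3$.

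Some iterate of the kernel is strictly positive on $(\frac32,L)^2$. By the Perron–Frobenius theorem the top eigenvalue is simple, and there is a function $\varphi=Qm_*\varphi$, positive on $(\frac12,L+1)$, with $\int m_*\varphi^2=1$. Put $m=\vartheta m_*$ with $0<\vartheta<1$. The spectral theorem gives
$$R[-m]v=\frac{\vartheta}{1-\vartheta}\langle m_*\varphi,v\rangle\varphi+v+Qv',\qquad\|v'\|\le C\|v\|_\infty,\tag{3.5}$$
with $C$ independent of $\vartheta$.

Fix a smooth nonzero $\chi\ge0$ supported in $S'=[L+\frac12,L+\frac34]$. For $\vartheta$ near $1$, choose $\gamma$ so that
$$\hat e:=R[-m](1-\gamma Q\chi)\qquad\text{satisfies}\qquad\hat e(\tfrac34)=\delta/10 .$$
By (3.5) this is possible, and $\gamma\to\langle m_*\varphi,1\rangle/\langle\varphi,\chi\rangle>0$ as $\vartheta\to1$. Evaluating (3.5) at $\frac34$ shows that the coefficient of $\varphi$ in $\hat e$ stays bounded. Hence $\hat e$ is Lipschitz near $\frac34$, uniformly in $\vartheta$. We fix an interval $S$ around $\frac34$ such that, for all $\vartheta$ near $1$,
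$$\delta/20\le\hat e\le\delta/5\quad\text{on }S.\tag{3.6}$$

*Step 2: the function $\ell$.* Fix a smooth nonzero $\ell_*$ supported in $S$, with values in $[0,1]$. By (3.5),
$$K[-m](t,r)=\frac\vartheta{1-\vartheta}\varphi(t)\varphi(r)+O(1).$$
Fix $\vartheta$ so close to $1$ that (3.6) holds, $\gamma>0$, and this kernel exceeds $1/\int\ell_*$ on $S\times S$. The top eigenvalue $\mu$ of $\sqrt{\ell_*}K[-m]\sqrt{\ell_*}$ is then at least $1$, and it has a nonnegative eigenfunction.

By (3.4), $-B[-m-c\ell_*]u$ increases continuously from $0$ to $\infty$ as $c$ runs over $[0,1/\mu)$. Let $\ell=c\ell_*$ be the choice at which it equals $4$.

*Step 3: the function $n$.* Let $n$ be smooth with values in $[0,1]$, supported in $[L+1,T)$, and equal to $1$ on $[a,b]=[L+\frac54,T-1]$. The function $-n$ is coercive, because the Fourier transform of $\mathbf 1_{[0,1]}$ has modulus less than $1$ almost everywhere. Since $(\ell+m)Qn=0$, the function $-\ell-m-n$ is coercive too, and
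$$R[-m-n]=R[-m]+R[-n]-I.$$
Put $e=R[-m-n]1$ and $K_0=K[-m-n]$. For $t\in S$ we have $e(t)=(R[-m]1)(t)$ and $K_0(t,\cdot)=K[-m](t,\cdot)$. In particular $B[-\ell-m-n]u=-4$. We claim that, as $T\to\infty$,
$$\sup_{S'\times S'}K_0=O(1),\qquad\min_{S'}e\to\infty .\tag{3.7}$$

For the first claim, let $\psi(t)=1-\exp(L-t)$, which is nonnegative on $[L,\infty)$. For $t\ge L+1$ and $r\in S'$,
$$(\psi-Qn\psi)(t)\ge(2\cosh1-3)\exp(L-t)\ge c_1\,q(t,r),$$
where $c_1>0$ is an absolute constant. Induction on partial sums gives $\sum_j(Qn)^jq(\cdot,r)\le1/c_1$ on $[L+1,T]$. Applying $Qn$ shows that $0\le K_0-K[-m]\le1/c_1$ on $S'\times S'$.

For the second claim, let $\pi(t)=6(t-a)(b-t)$. Its convolution with $(1-|t|)^+$ is $\pi-1$. Hence $(I-Qn)\pi^+\le1$, so $\pi^+\le R[-n]1\le e$. It follows that $e\ge Qn\pi^+$. Since $q\ge\frac18$ on $S'\times[a,a+\frac18]$, the right side tends to infinity uniformly on $S'$.

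*Step 4: the function $k$.* Set $k=\gamma\chi/e$. On $[\frac32,T]$, the equation $e=1+Q(m+n)e$ is a convolution equation with smooth coefficient. Bootstrapping shows that $e$ is smooth there, so $k$ is smooth. By (3.7), $\|k\|_\infty\to0$ as $T\to\infty$.

Let $0\le\tilde k\le k$ and $H=-m-n+\tilde k$. The resolvent identity gives
$$R[H]1=e-K_0(I+\tilde kK_0)^{-1}\tilde ke,\qquad K[H]=K_0-K_0(I+\tilde kK_0)^{-1}\tilde kK_0 .$$
Here $0\le\tilde ke\le\gamma\chi$, and $\tilde kK_0$ has norm $o(1)$ on $L^\infty(S')$. Therefore, uniformly on $S$ and in $\tilde k$,
$$R[H]1=R[-m]1-K[-m](\tilde ke)+o(1)\ge\hat e+o(1),$$
and $R[H]1=\hat e+o(1)$ when $\tilde k=k$. With (3.6), this proves (b) for large $T$.

Similarly $K[H]=K[-m]+o(1)$ on $S\times S$, so this kernel is positive there. For $\tilde k=k$, formula (3.4) gives $B[H-\ell]u=-4+o(1)$ and
$$|B[H-\tilde\ell]1|\le\sup_S|R[H]1|\cdot|B[H-\ell]u|\le\tfrac45\delta+o(1).$$
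A large $T$ now gives (a), (c) and $k\le\delta$. ∎

### 3.2 Passing from the Curvature to a Lipschitz Cost

Let $\Phi_\eta(x)=\eta^2\log\cosh(x/\eta)$, so that $|\Phi_\eta'|\le\eta$ and $\Phi_\eta''=\cosh^{-2}(x/\eta)$. With the functions of Lemma 3.2, define
$$f^1(t,x)=-\ell(t)\Phi_\eta(x)-(m+n)(t)\Phi_1(x)+k(t)\Phi_{\eta'}(x).$$
This cost is regular, even in $x$ and coercive from $\frac12$, and $-\lambda\le f^1_{xx}\le\delta$.

**Lemma 3.3.** *For suitable $\eta,\eta'>0$, the function $P$ associated with $f^1$ satisfies $|P|\le\eta$ and $-4\le P_z\le0$ on $\mathbb R^2$, and*
$$|P_y(y,z)|\le2\delta\qquad\text{for all }y\in\mathbb R,\ |z|\le\eta .$$

*Proof.* The bound on $P$ is immediate. The bounds on $P_z$ follow from (3.2), (3.3) and Lemma 3.2(a).

The curvature always lies between $-\ell-m-n$ and $k$, so the constants $C$ below do not depend on $\eta,\eta'$. By evenness and (3.3), $\|X\|_\infty\le C(|y|+|z|)$. By strong convexity, deleting the $\ell$ term moves the optimal state by at most $C\eta$ in $L^\infty$. Deleting the $k$ term moves it by at most $C\eta'$.

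Let $\bar X^y$ be the optimal state for $z=0$ with the $\ell$ term deleted. We first show that, for a suitable $\eta'$,
$$|\bar X^y_t|\ge\delta|y|/80\qquad(t\in S,\ y\in\mathbb R).\tag{3.8}$$
By symmetry we take $y>0$. For $y\le y_0$, the curvature along $\bar X^y$ is within $Cy_0^2$ of some $-m-n+\tilde k$. By (b), we can fix $y_0$, independently of $\eta'$, so that $\partial_y\bar X^y\ge\delta/80$ on $S$ for these $y$.

For $y\ge y_0$, delete the $k$ term as well. The curvature becomes nonpositive, so $R[H]1\ge1$ and the optimal state is at least $y$. Thus $\bar X^y\ge y-C\eta'\ge y/2$ once $\eta'$ is small. We fix such an $\eta'$, which proves (3.8).

If $|y|,|z|\le y_1$ with $y_1$ small, the curvature along $X$ is uniformly close to some $-\tilde\ell-m-n+k$. By (c), we can fix $y_1$, independently of $\eta$, so that $|P_y|\le2\delta$ there.

If $|y|\ge y_1$ and $|z|\le\eta$, then (3.8) gives $|X_t|\ge\delta y_1/80-C\eta$ on $S$. Hence $|P_y|\le C\sup_S\Phi_\eta''(X_t)$, which tends to $0$ uniformly as $\eta\to0$. Take $\eta\le y_1$ small enough. ∎

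### 3.3 Cancelling the Optimal Control at One Date

Write $J^0$ for the objective with $\sigma=0$, acting on deterministic controls. Put $t_1=\frac38$.

**Lemma 3.4.** *Let $\lambda>1$ and $\varepsilon>0$. There are a horizon $T$ and a regular cost $f$ satisfying (H2.1)–(H2.2), which vanishes for $t\le t_1$, for $t\in[1,\frac32]$ and for $t$ near $T$, such that:*

*(i) $f$ is coercive from $\frac13$, and $J^0\ge0$ on controls vanishing on $[0,\frac13]$;*

*(ii) $J^0(\alpha^1)<0$ for some bounded control $\alpha^1$;*

*(iii) $P^0_{t_1}(y,0)=0$ for every $y\in\mathbb R$.*

*Proof.* Take $f^1$ and $P$ from Lemma 3.3, with $128\delta=\min(\varepsilon,1)$. Choose a smooth $w$ supported in $(t_1,\frac12)$, with $0\le w\le16$ and $\int w=1$. Let $\kappa''=w$ with $\kappa(t_1)=\kappa'(t_1)=0$, and put $\kappa_1=\kappa(\frac12)\le\frac18$.

The map $F\mapsto-P(y,\kappa_1F)$ is a contraction with constant $\frac12$. Its fixed point $F(y)$ is odd in $y$ and satisfies
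$$|F|\le\eta,\qquad|F'|=\frac{|P_y|}{1+\kappa_1P_z}\le4\delta .$$
Thus $y\mapsto y+\kappa(t)F(y)$ has derivative at least $\frac12$. For $t\in[t_1,\frac12]$ define
$$f^2(t,0)=0,\qquad f^2_x\big(t,y+\kappa(t)F(y)\big)=w(t)F(y),$$
and set $f^2=0$ at other times. Then $|f^2_{xx}|\le8\delta w\le\min(\varepsilon,1)$. We take $f=f^1+f^2$.

To check regularity, write $f^2_x(t,x)=w(t)\tilde F(\kappa(t),x)$. Here $\tilde F(\kappa,x)$ is the unique real root of $F+P(x-\kappa F,\kappa_1F)=0$. The $F$-derivative of the left side is at least $\frac14$ for $|F|\le\eta$. By Lemma 3.1 and the implicit function theorem, $\tilde F$ is bounded and holomorphic on a uniform neighborhood of $[0,\frac18]\times\mathbb R$.

(i) We have $f_{xx}\ge H:=-\ell-m-n-8\delta w$. Let $\beta$ vanish on $[0,\frac13]$, and let $\beta'$ be its restriction to $[\frac13,\frac12]$. For $t\le\frac12$ we have $(A\beta)_t^2\le\frac16\|\beta'\|^2$. By (3.2) and Lemma 3.2(a),
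$$\|\beta\|^2+\int H(A\beta)^2\ge\Big(1-\frac{8\delta+4}6\Big)\|\beta'\|^2 .$$
This is positive if $\beta'\ne0$. If $\beta'=0$, coercivity from $\frac12$ applies. So $f$ is coercive from $\frac13$. On these controls $J^0$ is convex and even with $J^0(0)=0$, hence nonnegative.

(ii) Let $\beta=2$ on $[0,\frac12]$, continued by the minimizer in (3.2) for $-\ell-m-n+k$. The second variation of $J^0$ at $0$ in the direction $\beta$ is less than $2+8\delta-3<0$. Take $\alpha^1$ to be a small multiple of $\beta$.

(iii) Start from $(y,0)$ at time $t_1$. Use $\beta_t=\kappa'(t)F(y)$ until time $\frac12$, and then the optimal control from $(y,\kappa_1F(y))$. For $t\in[t_1,\frac12]$,
$$\int_t^{t+1}f_x(r,X_r)dr=F\int_t^{1/2}w+P(y,\kappa_1F)=-\kappa'(t)F .$$
So this control solves (2.3) on $[t_1,T]$. At $t=t_1$ the display reads $P^0_{t_1}(y,0)=0$. ∎

## 4 Stochastic Maximum Principle without Optimality

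In this section we assume

- **(H4.1)** $\lambda\tau^2>1$ and $\varepsilon>0$.

**Theorem 4.1.** *Under (H4.1) there is $T_0=T_0(\lambda,\varepsilon,\tau)$ with the following property. For all $T\ge T_0$, $\sigma>0$, $x_0\in\mathbb R$ and $\Gamma>0$, there is a cost $f$ satisfying (H2.1)–(H2.2), with $f_x\in C_b^\infty([0,T]\times\mathbb R)$, for which (2.1)–(2.2) has at least two solutions. The control of one is optimal. The control of the other has cost at least $\min J+\Gamma$.*

We make the zero control solve (2.3) on an initial interval. This needs the cancellation of Lemma 3.4(iii) to hold exactly, whereas noise leaves an error of order $\sigma$. The next lemma removes that error by a small additional cost. Its proof uses a weighted-norm Cauchy–Kovalevskaya argument, as in [2], to obtain estimates independent of $\sigma$.

**Lemma 4.2.** *Given $r,M>0$, there are $t_0\in[\frac13,t_1)$ and $C$ with the following property. Let $0<\sigma\le1$, and let $P$ be holomorphic on $D_r$, real on $\mathbb R^2$ and bounded by $M$. Then there are real $C_b^\infty$ functions $p(t,y,z)$ and $\phi(t,x)$, defined for $t\in[t_0,t_1]$, such that*
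$$p_t+\tfrac{\sigma^2}2p_{yy}-pp_z+\phi(t,y+z)=0,\qquad p(t_1,\cdot)=P,\qquad p(t_0,y,0)=0 .\tag{4.1}$$
*The function $\phi$ vanishes near $t_0$ and $t_1$, and*
$$\|\phi\|_\infty+\|\phi_x\|_\infty^2\le C\sup_{y\in\mathbb R}|P(y,0)| .$$

*Proof.* Reverse time by $s=t_1-t\in[0,h]$, with $h$ to be chosen. Let $G_s$ be convolution in $y$ with the centered Gaussian law of variance $\sigma^2s$, and let $(\Pi v)(y,z)=v(y+z,0)$. For a smooth $\zeta(s)\in[0,1]$, consider
$$p(s)=p^0(s)-\int_0^sG_{s-s'}\big(I-\zeta(s')\Pi\big)(pp_z)(s')\,ds' .\tag{4.2}$$
Assume that $p^0$ is continuous and bounded by $M'$ on $[0,h]\times D_{r'}$, and holomorphic in $(y,z)$.

Put $d=r'/2-\Lambda s-|\mathrm{Im}\,y|-|\mathrm{Im}\,z|$. We work with continuous functions on $\{d>0\}$ that are holomorphic in $(y,z)$, under the norm $\sup|p|+\sup d^{1/2}|p_z|$. The weight $d$ is unchanged by real translations, and it does not decrease under $(y,z)\mapsto(y+z,0)$.

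On a ball of this space, the integrand in (4.2) is therefore at most $Cd^{-1/2}$. By Cauchy's estimate its $z$-derivative is at most $Cd^{-3/2}$. Differences satisfy the same bounds, multiplied by the norm of the difference. Furthermore,
$$\int_0^sd(s')^{-1/2}ds'\le\frac{2\sqrt{r'}}\Lambda,\qquad\int_0^sd(s')^{-3/2}ds'\le\frac2\Lambda d(s)^{-1/2}.$$
So (4.2) is a contraction on the unit ball around $p^0$ for some $\Lambda=\Lambda(r',M')$. If $h\le r'/(8\Lambda)$, the solution and its $z$-derivative are bounded on $[0,h]\times D_{r'/4}$ by a constant $M_1(r',M')$. These constants do not depend on $\sigma$, $\zeta$ or $h$.

Fix $h\le\frac1{24}$ small enough for both $(r',M')=(r,M)$ and $(r',M')=(r/4,M+M_1(r,M))$. Set $t_0=t_1-h$. Let $\zeta=0$ near $0$ and $\zeta=1$ on $[h/2,h]$. Let $\xi$ be smooth and nonincreasing, with $\xi=1$ on $[0,h/2]$ and $\xi=0$ near $h$.

First solve (4.2) with $p^0=G_sP$, and call the solution $\bar p$. Its trace $\rho(s,y)=\bar p(s,y,0)$ satisfies
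$$\rho_s=\tfrac{\sigma^2}2\rho_{yy}-(1-\zeta)\,\bar p_z(s,y,0)\,\rho .$$
By Gronwall's inequality, $|\rho|\le C\sup|P(\cdot,0)|$ at real points. On $[h/2,h]$, $\rho$ solves the heat equation.

Next solve (4.2) with
$$p^0(s)=G_sP+\int_0^s\xi'(s')\,G_{s-s'}\Pi\bar p(s')\,ds' .$$
This is allowed because $\int|\xi'|=1$. On $[0,h/2]$ the two Picard iterations coincide, so $p=\bar p$ there. On $[h/2,h]$ the trace of $p$ solves the heat equation with source $\xi'\rho$. Thus $p(s,y,0)=\xi\rho$ for all $s$, and this vanishes at $s=h$.

Returning to the variable $t$, we obtain (4.1) with
$$\phi(t_1-s,x)=\big(\zeta(s)\xi(s)\,p_z(s,x,0)+\xi'(s)\big)\rho(s,x).$$
This function vanishes near both endpoints and obeys the stated sup bound. Cauchy's estimates and the equation give smoothness with bounded derivatives, and $\|\phi_{xx}\|_\infty\le C(r,M)$. Finally $\|\phi_x\|_\infty^2\le4\|\phi\|_\infty\|\phi_{xx}\|_\infty$. ∎

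The optimal solution comes from a lattice argument in the spirit of [14].

**Lemma 4.3.** *Let $f$ satisfy (H2.1), let $V$ be Lipschitz on $\mathbb R^2$, and put $y_t=\sigma W_t$. Then*
$$\mathcal I(z)=\mathbb E\Big[\int_0^{t_1}\big(\tfrac12\dot z_t^2+f(t,y_t+z_t)\big)dt+V(y_{t_1},z_{t_1})\Big]$$
*attains its infimum over the processes $z_t=\int_0^t\alpha$, $\alpha\in\mathbb A$.*

*Proof.* We have $\mathcal I(z)\ge\frac14\mathbb E\|\dot z\|^2-C$. Since $\dot z=\dot z'$ almost everywhere on $\{z=z'\}$,
$$\mathcal I(z\vee z')+\mathcal I(z\wedge z')=\mathcal I(z)+\mathcal I(z').$$
Choose $z^i$ with $\mathcal I(z^i)\le\inf\mathcal I+2^{-i}$. The identity gives $\mathcal I(\max_{i\le j\le i'}z^j)\le\inf\mathcal I+2^{1-i}$.

Consider any monotone sequence on which $\mathcal I$ is bounded. A subsequence of its derivatives converges weakly in $\mathbb A$. For each $t$, its values converge strongly in $L^2(\Omega)$, by monotonicity. The limit is therefore admissible, and $\mathcal I$ is lower semicontinuous along the sequence. Apply this first as $i'\to\infty$ and then as $i\to\infty$. ∎

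*Proof of Theorem 4.1.* Take $T$ and $f$ from Lemma 3.4, and first let $\sigma$ be small. By Lemmas 3.1 and 3.4(iii), $|P^\sigma_{t_1}(y,0)|\le C\sigma$. Apply Lemma 4.2 to $P^\sigma_{t_1}$, extend $\phi$ by zero in time, and put
$$f^\sigma(t,x)=f(t,x)+\int_0^x\phi(t,x')dx' .$$
Then $|\phi|\le C\sigma$ and $|\phi_x|\le C\sqrt\sigma$. Since $f=0$ for $t\le t_1$, the cost $f^\sigma$ satisfies (H2.1)–(H2.2) for small $\sigma$, and $f^\sigma_x\in C_b^\infty$. Let $J$ be its objective.

With $y_t=\sigma W_t$ and $z_t=\int_0^t\alpha$, define
$$\alpha_t=\begin{cases}0,&0\le t\le t_0,\\-p(t,y_t,z_t),&t_0<t\le t_1,\\\beta_t^{\,y_{t_1},z_{t_1}},&t_1<t\le T.\end{cases}$$
The middle line is a Lipschitz differential equation for $z$. The last line uses Lemma 3.1 with $s=t_1$.

For $t>t_1$, equation (2.3) holds by that lemma and independence of increments. For $t\in[t_0,t_1]$, Itô's formula and (4.1) give
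$$p(t,y_t,z_t)=\mathbb E_t\Big[\int_t^{t_1}\phi(r,X_r)dr+P^\sigma_{t_1}(y_{t_1},z_{t_1})\Big]=\mathbb E_t\int_t^{t+1}f_x^\sigma(r,X_r)dr .$$
For $t\le t_0$ the last expression equals $\mathbb E_t[p(t_0,y_{t_0},0)]=0$. Hence $\alpha$ solves (2.3) on all of $[0,T]$. In particular it is bounded uniformly in $\sigma$.

For uniformly bounded controls, $J$ differs by at most $C\sigma$ from the expectation of $J^0$ evaluated path by path. Since $t_0\ge\frac13$, Lemma 3.4(i) and (ii) give
$$J(\alpha)\ge-C\sigma,\qquad J(\alpha^1)\le J^0(\alpha^1)+C\sigma .$$
Thus $J(\alpha)-\inf J\ge c>0$, with $c$ independent of small $\sigma$.

Let $V(y,z)$ be the minimal cost on $[t_1,T]$. It is Lipschitz because $f_x$ is bounded. For any control on $[0,t_1]$, the best continuation is $\beta^{y_{t_1},z_{t_1}}$, and its expected cost is $\mathbb EV(y_{t_1},z_{t_1})$. By Lemma 4.3, $J$ has a minimizer. This is a second solution of (2.3).

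Finally, replace $(X,\alpha,\sigma)$ by $(NX,N\alpha,N\sigma)$ and $f^\sigma(t,x)$ by $N^2f^\sigma(t,x/N)$. This preserves (2.3) and the curvature bounds, and multiplies $J$ by $N^2$. Keeping $N\sigma$ equal to the prescribed volatility, take $N$ so large that $\sigma$ is small enough and $N^2c\ge\Gamma$. For longer horizons, extend the cost and both controls by zero. ∎

**Remark 4.4.** The non-optimal control solves exactly the continuous-time system targeted by the second algorithm of [7]. It is also a stationary point, in the space of controls, of the objective used by the first. We make no claim about which solution a training run would select.

## 5 Existence and Uniqueness Result

We now assume one of the following conditions.

- **(H5.1)** $\lambda\tau^2\le1$.
- **(H5.2)** $\varepsilon=0$.

**Theorem 5.1.** *Let $\sigma>0$. Assume (H2.1)–(H2.2) and either (H5.1) or (H5.2). Then (2.1)–(2.2) is uniquely solvable for every $T$.*

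Under (H5.2) we move the initial time backward in steps of fixed length. Put $g=-f_x$. This function is nondecreasing and $\lambda$-Lipschitz in $x$, and $|g|\le M$ for some $M>0$. For $t\le T$ and $v\in C[0,T]$, let FABSDE$(t,v)$ denote the equation
$$\alpha_s=\mathbb E_s\big[(A^*g(\cdot,X))_s\big],\qquad X=v+\sigma(W-W_t)+A_t\alpha,\qquad s\in[t,T].$$

The right side is nondecreasing in $(\alpha,v)$ and takes values in $[-M,M]$. Iterating it from the constants $M$ and $-M$ gives monotone sequences. Their limits $\overline\alpha^{t,v}$ and $\underline\alpha^{t,v}$ are the largest and smallest solutions. They are nondecreasing in $v$, measurable in $(t,v)$, and depend only on the increments of $W$ after $t$. Their values at time $t$ are therefore deterministic, and we call them $\overline U(t,v)$ and $\underline U(t,v)$.

Given a solution $\alpha$ and $s\ge t$, define the $\mathcal F_s$-measurable path
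$$v_s=v+\sigma(W_s-W_t)+A(\mathbf 1_{[t,s]}\alpha).$$
On $[s,T]$, $\alpha$ solves FABSDE$(s,v_s)$. Comparing it inductively with the two sequences of iterates gives
$$\underline\alpha^{s,v_s}\le\alpha\le\overline\alpha^{s,v_s}\ \text{ on }[s,T],\qquad\underline U(s,v_s)\le\alpha_s\le\overline U(s,v_s).\tag{5.1}$$

**Lemma 5.2.** *Assume (H5.2), and let $\theta=\sigma^2/(4M^2)$. If FABSDE$(t,v)$ is uniquely solvable for all $v$ and all $t\ge t_*$, then the same holds for all $t\ge(t_*-\theta)^+$.*

*Proof.* For $a>0$ define
$$\omega(a)=\sup\big\{\overline U(t,v')-\underline U(t,v):\ t\ge(t_*-\theta)^+,\ \max(v'-v)<a\big\}\in[0,2M].$$
Fix such $t,v,v'$, and put $c=\omega(a)+a/\theta$. Let
$$W'_s=W_s-\frac c\sigma\big((s-t)^+\wedge\theta\big),$$
and let $\mathbb P'$ be the equivalent measure under which $W'$ is a Brownian motion. Pinsker's inequality gives $\mathbb E|d\mathbb P'/d\mathbb P-1|\le c\sqrt\theta/\sigma=c/(2M)$.

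Let $\alpha'$ be the largest solution of FABSDE$(t,v')$ for $(W',\mathbb P')$, and let $\alpha=\underline\alpha^{t,v}$. For $t\le s\le(t+\theta)\wedge T$,
$$\max(v'_s-v_s)\le D(s):=\max(v'-v)-c(s-t)+\int_t^s(\alpha'-\alpha)^+ .$$
While $D<a$, (5.1) gives $(\alpha'-\alpha)^+\le\omega(a)$, so $\dot D\le-a/\theta$ almost everywhere. Hence $D<a$ throughout, and $X'\le X+a$ on this interval.

If $t+\theta<T$, we also get $D(t+\theta)<0$. After $t+\theta$ the increments of $W$ and $W'$ agree. The largest and smallest solutions from that time coincide, since $t+\theta\ge t_*$. By (5.1) and monotonicity in $v$, we have $\alpha'\le\alpha$ and $X'\le X$ on $[t+\theta,T]$.

In either case $(A^*g(\cdot,X'))_t\le(A^*g(\cdot,X))_t+\lambda\theta a$. The $\mathbb P'$-expectation of the left side is $\overline U(t,v')$. Changing the measure therefore gives
$$\overline U(t,v')-\underline U(t,v)\le\lambda\theta a+\tfrac12\big(\omega(a)+a/\theta\big).$$
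Taking the supremum yields $\omega(a)\le(2\lambda\theta+1/\theta)a$.

By (5.1), any two solutions $\alpha,\tilde\alpha$ of FABSDE$(t,v)$ now satisfy $|\alpha_s-\tilde\alpha_s|\le C\int_t^s|\alpha-\tilde\alpha|$. They coincide by Gronwall's inequality. ∎

*Proof of Theorem 5.1.* Assume (H5.1). As in Step 3 of Lemma 3.2, $\|A\beta\|<\|\beta\|$ for $\beta\ne0$. Since $A$ is compact, $\|A\|<1$. Hence $J$ is strongly convex with modulus $1-\lambda\|A\|^2>0$, and it has exactly one critical point.

Assume (H5.2). Existence was shown above, and uniqueness is trivial for $t_*=T$. After finitely many applications of Lemma 5.2, FABSDE$(0,0)$ is uniquely solvable. This equation is (2.3). ∎

**Remark 5.3.** The argument under (H5.1) also covers mean field costs $f(t,x,\mu)$. It suffices that $\xi\mapsto\mathbb Ef(t,\xi,\mathcal L(\xi))$ has a Lipschitz gradient on $L^2(\Omega)$, with bounds uniform in $t$, and becomes convex after adding $\frac\lambda2\mathbb E\xi^2$. For the dynamic (2.1) with control cost $\frac12\alpha^2$, convexity in [7, Theorem 5.1] can thus be relaxed to $\lambda\le\tau^{-2}$ on all horizons. Theorem 4.1 shows that this constant cannot be raised, even without dependence on the law.

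The case (H5.2) has no such extension. Take $\tau=1$, $x_0=0$, $\lambda>1$ and the running cost $-\lambda\log\cosh(\mathbb EX_t)$, which reduces the problem to a deterministic one. The zero control is critical. It is not optimal once $\lambda\|A\|^2>1$, which holds for large $T$. A minimizer exists by compactness of $A$, so uniqueness fails.

## References

[1] A. Aman, H. Coulibaly and J. Djordjevic. General fully coupled forward backward stochastic differential equations with delayed generator. arXiv:2111.13973, 2021.

[2] R. E. Caflisch. A simplified version of the abstract Cauchy–Kowalewski theorem with weak singularities. *Bull. Amer. Math. Soc.*, 23, 1990.

[3] R. Carmona, J.-P. Fouque, S. M. Mousavi and L.-H. Sun. Systemic risk and stochastic games with delay. *J. Optim. Theory Appl.*, 179, 2018.

[4] L. Chen and Z. Wu. Maximum principle for the stochastic optimal control problem with delay and application. *Automatica*, 46, 2010.

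[5] C. Collot, T.-E. Ghoul and N. Masmoudi. Singularity formation for Burgers equation with transverse viscosity. arXiv:1803.07826, 2018.

[6] F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.*, 99, 2002.

[7] J.-P. Fouque and Z. Zhang. Deep learning methods for mean field control problems with delay. arXiv:1905.00358, 2019.

[8] D. Frankel and A. Pauzner. Resolving indeterminacy in dynamic settings: the role of shocks. *Quart. J. Econ.*, 115, 2000.

[9] F. Gozzi and F. Masiero. Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing. arXiv:1607.06502, 2016.

[10] F. Gozzi and F. Masiero. Lifting partial smoothing to solve HJB equations and stochastic control problems. arXiv:2306.06016, 2023.

[11] K. Hu, Z. Ren and N. Touzi. On path-dependent multidimensional forward-backward SDEs. arXiv:2201.05016, 2022.

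[12] J. Ma, P. Protter and J. Yong. Solving forward-backward stochastic differential equations explicitly: a four step scheme. *Probab. Theory Related Fields*, 98, 1994.

[13] S. Peng and Z. Yang. Anticipated backward stochastic differential equations. *Ann. Probab.*, 37, 2009.

[14] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26, 1978.

[15] H. Wu. Extended MF-AFBSDDEswCN and stochastic optimal controls of linear system. arXiv:2609.19779, 2026.

[16] X. Xu. Fully coupled forward-backward stochastic functional differential equations and applications to quadratic optimal control. arXiv:1310.6846, 2013.
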